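# Exponentially many matchings along the penalty path of unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching via entropic unbalanced optimal transport has good statistical properties when its penalty $\varepsilon$ is fixed in advance. This article determines, in the worst case over covariates, how much is lost when $\varepsilon$ is chosen after seeing the outcomes. We consider $J$ arms of $N$ units, Kullback–Leibler marginal penalties of strength $\rho$, and the estimator built from the conditional measures of the optimal coupling. For every $J\ge2$ we construct planar covariates and a value of $\rho$ for which, under squared Euclidean cost, varying $\varepsilon$ produces $2^{\Omega(N)}$ nearly deterministic matchings. When the outcomes are pure Gaussian noise, the estimate has standard error $O(N^{-1/2})$ at each $\varepsilon$ in an interval, yet with high probability it takes every value in a fixed neighborhood of zero. For Gaussian errors we also find the exact order of the worst-case critical value for inference that is simultaneous over $\varepsilon/\rho$ in a fixed compact subinterval of $(0,\infty)$. Suppose the costs of the units' best matches differ by at most $R\rho$, where $R\ge2+\log N$. The order is $\sqrt{\min\{N,\log R\}}$ if $\varepsilon\ge(J-2)\rho$ throughout, and $\sqrt{\min\{N,R\}}$ otherwise. Two modifications of the procedure reduce it to $O(\sqrt{\log N})$ for all covariates.

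## 1 Introduction

Matching estimators of causal effects depend on a tuning parameter, such as a number of neighbors or a caliper. Researchers usually compute the estimate for several values of this parameter before they report one. A confidence statement remains valid under any such search only if it holds simultaneously over the values that could have been reported.

For classical methods this requirement is cheap. With $N$ units per arm there are $N$ choices for the number of neighbors and at most $N^2$ essentially different calipers. Under Gaussian errors, Bonferroni's inequality then gives a simultaneous critical value of order $\sqrt{\log N}$, whatever the covariates are. We show that matching via unbalanced optimal transport can need a critical value of order $\sqrt N$. This is the order required for a search over all linear estimators.

### 1.1 Existing results and remaining questions

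Gunsilius and Xu (2021) propose to match $J$ treatment arms by entropic unbalanced optimal transport and to impute counterfactual outcomes from the conditional measures of the coupling. Their limit theory gives parametric rates for a fixed penalty. They also argue that a continuous penalty is a better tool for sensitivity analysis than an integer number of neighbors, and they close by asking how the selected matches depend on it. Later statistical guarantees include finite-sample bounds for the unbalanced plan (Andrade, Peyré and Poon, 2026) and weak limits for the balanced multimarginal problem (Li and Chen, 2025). These also concern one penalty at a time.

Less is known about the whole path. In partial transport with two marginals, the matched regions grow monotonically with the transported mass (Caffarelli and McCann, 2010; Figalli, 2010). Kitagawa and Pass (2015) show that monotonicity can fail with more marginals. Chapel et al. (2021) compute the piecewise linear path for quadratic marginal penalties without entropy, and observe polynomial running times in experiments. We are not aware of an earlier superpolynomial lower bound for the path of the entropic Kullback–Leibler problem, or of a bound on the cost of searching it.

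Both questions have precedents elsewhere. Exponentially complex paths exist for the Lasso (Mairal and Yu, 2012) and for support vector machines (Gärtner, Jaggi and Maria, 2012). A single bandwidth can have linear pseudo-dimension in graph-based learning (Balcan and Sharma, 2021). Armstrong and Kolesár (2018) show that bandwidth searches for regular kernel estimators cost very little, while Berk et al. (2013) show that variable selection can require a critical value of the largest possible order.

### 1.2 Outline of the results

Theorem 1 constructs a planar data set in which a fixed fraction of the treated units each have two candidate controls, and every combination of choices occurs for some $\varepsilon$. It uses the standard cost and divergence, and it applies already to two arms. On these data a search over $\varepsilon$ turns pure noise into an effect of constant size and either sign. A version with a logarithmic loss holds for independent samples from distributions that depend on $N$.

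Theorem 2 gives the exact order of the worst-case critical value and reveals a threshold at $\varepsilon=(J-2)\rho$. At or above it, the order $\sqrt N$ requires costs that are exponentially large relative to $\rho$. Below it, which is possible only with three or more arms, covariates in the unit square and penalties of order $N^{-2}$ suffice. Proposition 1 gives two remedies that work for all covariates.

All lower bounds are worst-case statements. They do not contradict limit theorems for a fixed distribution and penalty, but they limit how uniform such theorems can be made. The proofs are in the appendix.

## 2 The unbalanced matching problem

### 2.1 The penalized problem

There are $J\ge2$ arms $V_1,\dots,V_J$, each with $N\ge2$ units. Unit $v$ has covariate $X_v\in\mathbb R^d$, and we call the collection of covariates the *design*. A tuple $t=(t_1,\dots,t_J)$ contains one unit from each arm and has cost
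$$c_t=\sum_{i<j}|X_{t_i}-X_{t_j}|^2 .$$
Let $\hat\mu_j$ be the uniform probability measure on $V_j$. For $\varepsilon,\rho>0$ the optimal coupling solves
$$\min_{\gamma\ge0}\ \sum_tc_t\gamma_t+\varepsilon\,\mathrm{KL}\Big(\gamma\,\Big\|\,\bigotimes_j\hat\mu_j\Big)+\rho\sum_{j=1}^J\mathrm{KL}(\pi_j\gamma\,\|\,\hat\mu_j).\tag{1}$$
Here $\pi_j\gamma$ is the $j$-th marginal and $\mathrm{KL}(p\|q)=\sum(p\log(p/q)-p+q)$. This is the empirical problem of Gunsilius and Xu with divergence $\rho\,\mathrm{KL}$.

The minimizer is unique and strictly positive. It is smooth in $(\varepsilon,\rho)$ by the implicit function theorem, since the Hessian is positive definite on the open orthant.

### 2.2 The generalized Sinkhorn system

Write $M_v=\sum_{t\ni v}\gamma_t$ for the matched mass of $v$, and $\gamma(t|v)=\gamma_t/M_v$ for $t\ni v$. Put
$$a=\frac\varepsilon\rho,\qquad\lambda=\frac1{1+a},\qquad\beta=(J-1)\lambda,\qquad g_t=-\log\gamma_t,\qquad u_v=-\log M_v .$$
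The first-order conditions of (1) are
$$a\,g_t+\sum_{v\in t}u_v=\bar c_t,\tag{2}$$
where $\bar c_t$ equals $c_t/\rho$ plus a constant. Multiplying $\gamma$ by a positive number changes this constant and leaves the conditional measures unchanged. We may therefore choose the constant freely. Eliminating $g$ gives
$$u_v=-\lambda a\log\sum_{t\ni v}\exp\Big(-\frac1a\Big[\bar c_t-\sum_{v'\in t\setminus v}u_{v'}\Big]\Big),\tag{3}$$
and $\gamma(t|v)$ is proportional to the summand.

The right side of (3) is $\beta$-Lipschitz in $u$ for the supremum norm. For $J=2$ this is the known contraction property of the scaling algorithm (Chizat et al., 2018; Séjourné et al., 2019). In general, $\beta>1$ exactly when $a<J-2$.

## 3 Causal effects and the choice of the penalty

We call arm 1 the treated group and arm 2 the control group. The following is the estimator of Gunsilius and Xu for the effect on the treated, with conditional measures normalized to have mass one.

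**Definition 1.** For $v\in V_1$ and $v'\in V_2$ let $\gamma(v'|v)=\sum_{t\ni v,v'}\gamma(t|v)$. Given outcomes $Y_v$, set
$$\hat\tau(\varepsilon)=\frac1N\sum_{v\in V_1}\Big(Y_v-\sum_{v'\in V_2}\gamma(v'|v)Y_{v'}\Big)=:\sum_{v\in V_1\cup V_2}w_v(\varepsilon)Y_v .$$

**Assumption 1.** Conditionally on the design, the errors $\xi_v=Y_v-\mathbb E[Y_v|X]$ are independent and standard normal.

We say that the outcomes are *pure noise* if Assumption 1 holds and $Y_v=\xi_v$ for all $v$. Under Assumption 1,
$$Z(\varepsilon)=\frac{\hat\tau(\varepsilon)-\mathbb E[\hat\tau(\varepsilon)|X]}{\|w(\varepsilon)\|_2}$$
is exactly standard normal for each fixed $\varepsilon$. Any difficulty is thus caused by the search alone.

Throughout, fix $\alpha\in(0,1/2]$ and an interval $I=[a_-,a_+]$ with $0<a_-<a_+<\infty$.

**Definition 2.** The *simultaneous critical value* is the conditional $(1-\alpha)$-quantile of $\sup_{\varepsilon\in\rho I}|Z(\varepsilon)|$. The *spread* is
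$$\frac1\rho\Big(\max_v\min_{t\ni v}c_t-\min_tc_t\Big).$$
We write $\mathrm{cv}(N,R)$ for the supremum of the critical value over all dimensions, designs and values of $\rho$ with spread at most $R$.

The spread compares the best match of the worst-placed unit with the best match overall. For covariates in $[0,1]^d$ it is at most $J^2d/\rho$.

## 4 Statistical properties of the penalty path

The first result shows how the selected matches can depend on the penalty.

**Theorem 1.** *Let $J\ge2$ and $\eta\in(0,1/2)$. There are an integer $T=T(J,I)$ and a constant $C=C(J,I,\eta)$ with the following property. For every $k\ge1$ and $N=2Tk+2$ there are a design in $[0,1]^2$, a value $\rho\ge C^{-k}$, treated units $v_1,\dots,v_k$, and $2k$ distinct controls $v_1^\pm,\dots,v_k^\pm$ such that, for every $\sigma\in\{+,-\}^k$, some $\varepsilon\in\rho I$ gives*
$$\gamma(v_i^{\sigma_i}|v_i)\ge1-\eta\qquad\text{for all }i=1,\dots,k .$$
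*If $a_-<J-2$, one can take $\rho\ge1/(Ck^2)$.*

In particular, some treated unit changes its dominant match at least $(2^k-1)/k$ times as $\varepsilon$ increases. An analyst who sees the outcomes can select the more favorable control for all $k$ units at once. In the next two statements, $C$ and $\delta>0$ depend only on $J$ and $I$.

**Corollary 1.** *Let the outcomes be pure noise. For every $N=2Tk+2$ there are a design in $[0,1]^2$, a value $\rho$ bounded below as in Theorem 1, and an interval $I_0\subset I$ such that:*

1. *$\hat\tau(\varepsilon)$ is centered normal with variance at most $C/N$ for every $\varepsilon\in\rho I_0$;*
2. *with probability at least $1-C/N$, the function $\hat\tau$ takes every value in $[-\delta,\delta]$ on $\rho I_0$.*

The phenomenon persists under random sampling, and in high dimension even in a randomized experiment.

**Corollary 2.** *Let the outcomes be pure noise. For all large $N$ there are distributions $\mu_1,\dots,\mu_J$, a value $\rho$ and an interval $I_0\subset I$, all depending on $N$, with the following property. Draw $N$ covariates independently from each $\mu_j$. With probability tending to one, the conditional variance of $\hat\tau(\varepsilon)$ is at most $C/N$ throughout $\rho I_0$, while $\hat\tau$ takes every value of modulus at most $\delta/\sqrt{\log N}$ there. The distributions can be chosen in either of two ways:*

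*A. each has support $[0,1]^2$, and their likelihood ratios are bounded by a constant that depends on $N$;*

*B. they are identical, with support a cube of dimension $N^3+1$.*

The main result shows that the construction is extremal, and determines the spread that it needs.

**Theorem 2.** *Let Assumption 1 hold. For all $N\ge2$ and $R\ge2+\log N$,*
$$\mathrm{cv}(N,R)\asymp\begin{cases}\sqrt{\min\{N,\log R\}}&\text{if }a_-\ge J-2,\\[2pt]\sqrt{\min\{N,R\}}&\text{if }a_-<J-2,\end{cases}$$
*with constants depending only on $J$, $I$ and $\alpha$. The upper bounds hold for arbitrary real costs $c_t$. The lower bounds are attained by planar designs with the squared Euclidean cost.*

Suppose, for instance, that $R=N$. With two arms, a search over $\rho I$ costs at most a factor of order $\sqrt{\log N}$. With three arms and $a_-<1$ it can cost $\sqrt N$. Gunsilius and Xu note that joint matching needs a much smaller $\varepsilon$ than pairwise matching, and they recommend pairwise comparisons for computational reasons. Theorem 2 adds a statistical reason.

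The dependence on the spread can be removed by changing the search or the estimator.

**Proposition 1.** *Let Assumption 1 hold, and let the costs be arbitrary.*

*A. Fix $a>J-2$, tie the penalties by $\varepsilon=a\rho$, and search over all $\rho\in(0,\infty)$. The simultaneous critical value for $\hat\tau$ is at most $C(J,a,\alpha)\sqrt{\log N}$.*

*B. Fix $\rho$, search over $\varepsilon\in\rho I$, and replace $\hat\tau$ by $\sum_t\gamma_t(Y_{t_1}-Y_{t_2})/\sum_t\gamma_t$. The simultaneous critical value is at most $C(J,I,\alpha)\sqrt{\log N}$.*

Part B changes the target from the treated population to the matched population. It also identifies the source of the difficulty: Definition 1 gives full weight to treated units that the coupling has almost discarded.

## 5 An illustration of the construction

The design of Theorem 1 consists of $J$ nearly horizontal rows of points, one row per arm. Apart from one distant point at the left end, each row has equally spaced points at positions $q=1,2,\dots$. The rows drift slowly apart, so the matched mass decreases geometrically from left to right.

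The drift is chosen so that a unit at position $q$ is almost indifferent between partners at $q-1$ and partners at $q-2$. After centering, the potentials obey
$$s_q=b_q-\beta\max\{s_{q-1},s_{q-2}\}+O(1).$$
The numbers $b_q$ are set by small vertical displacements, and the maximizing index is the selected match. The distant points make $s_1$ respond strongly to $\varepsilon$.

Two steps of the recursion can compute the fold $x\mapsto\max\{x,-\beta x\}$, and the branch taken appears as a choice between two controls. A composition of $k$ folds has $2^k$ branches. When $\beta\le1$ the signal shrinks at each fold, so it must start exponentially large. When $\beta>1$ a bounded number of further steps restores its size.

## 6 Conclusion

Guarantees for unbalanced transport matching at a fixed penalty do not extend to a penalty chosen from the outcomes without a cost, and Theorem 2 gives the exact worst-case order of that cost. An analyst can limit it by scaling both penalties together with $\varepsilon>(J-2)\rho$, by weighting units with their matched mass, or by fixing a small grid of penalties in advance.

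Our planar examples have poor overlap, and our example with perfect overlap is high-dimensional. We do not know whether the critical value can grow polynomially for independent samples in fixed dimension under an overlap condition that is uniform in $N$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The proof uses two lemmas. The first reduces the Sinkhorn system of a special design to a scalar recursion. The second chooses the coefficients of this recursion.

Fix $a_0$ in the interior of $I$, with $a_0<J-2$ if $a_-<J-2$. Put $\kappa=a/(a+J)$, so that $1-\lambda=(1+\beta)\kappa$. Let $\beta_0$ and $\kappa_0$ be the values of $\beta$ and $\kappa$ at $a_0$. In both lemmas, $C$ and $O(1)$ depend only on $J$ and $I$.

Take an integer $n\ge3$, a large number $G$, and numbers $b_1,\dots,b_n$ with $|b_q|\le G/(10J)$. Define $m_q$ and $h_q$ by
$$m_0=1-G,\qquad\kappa_0h_0=-G(G^2-1),$$
$$m_q=q,\qquad\kappa_0h_q=3Gq-\frac{2\beta_0G+b_q}{1+\beta_0}\qquad(1\le q\le n).$$
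Let $\nu=N/(n+1)$. We call a design, together with $\rho$, a *chain* if the units can be assigned to *sites* $0,\dots,n$ so that two conditions hold.

First, the number $N_{q,j}$ of units of arm $j$ at site $q$ lies in $[\nu/2,2\nu]$. Second, a tuple with sites $q_1,\dots,q_J$ has cost
$$\frac{c_t}\rho=c_0+\sum_jh_{q_j}+G\sum_{i<j}(m_{q_i}-m_{q_j})^2+e(q_1,\dots,q_J),\qquad|e|\le1,\tag{4}$$
for a constant $c_0$.

By uniqueness of $\gamma$, units with the same arm and site are interchangeable. Let $P(p|q)$ be the total weight that a treated unit at site $q$ gives to the controls at site $p$.

Put $r=\kappa/\kappa_0$ and
$$s_0(a)=G(G^2+2)(r-1),\qquad I_0=\{a>0:|s_0(a)|\le G/(10J)\}.$$
For large $G$, the set $I_0$ is a compact subinterval of $I$, and $s_0$ maps it onto $[-G/(10J),G/(10J)]$. On $I_0$ we have $|r-1|\le G^{-2}$ and $|\beta-\beta_0|\le CG^{-2}$.

The *parents* of a site $q\ge3$ are $q-1$ and $q-2$. The only parent of $q\in\{1,2\}$ is $q-1$.

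**Lemma 1.** *If $G$ exceeds a constant depending on $J$ and $I$, every chain has continuous functions $s_1,\dots,s_n$ on $I_0$ such that the following holds for all $a\in I_0$.*

*(i) $P(p|q)\le C2^{-|p-q|}$ for all $p,q$, and $P(p|0)\le Ce^{-Gp/a}$.*

*(ii) For $q\ge1$, let $\bar s_q$ be the largest $s_p$ over the parents $p$ of $q$. If $\bar s_q\ge-G/(10J)$, then*
$$s_q=b_q-\beta_0\bar s_q+O(1).\tag{5}$$
*In this case $P(p|q)\le Ce^{-(\bar s_q-s_p)/a}$ for parents $p$, and $P(p|q)\le Ce^{-G(1+|p-q|)/(10Ja)}$ for all other $p$.*

*Proof. Step 1: removing the dependence on the arm.* Choose $\bar c_t=c_t/\rho-c_0+a(J-1)\log\nu$. For a unit $v$ of arm $j$ at site $q$, put $z_{q,j}=u_v-h_q$. Grouping the terms of (3) by sites gives
$$z_{q,j}+(1-\lambda)h_q=-\lambda a\log\sum_{(p_i)_{i\ne j}}\theta\exp\Big(-\frac1a\Big[\sum_i\big(G(m_q-m_{p_i})^2-z_{p_i,i}\big)+G\sum_{i<l}(m_{p_i}-m_{p_l})^2\Big]\Big).\tag{6}$$
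The indices $i,l$ run over arms other than $j$. The factors $\theta=\exp(-e/a)\prod_{i}(N_{p_i,i}/\nu)$ lie in $[1/C,C]$.

Let $\Delta=\max_{q,j,j'}|z_{q,j}-z_{q,j'}|$. Compare (6) for arms $j$ and $j'$, identifying the index $p_{j'}$ in the first sum with $p_j$ in the second. Corresponding terms differ by a factor of at most $Ce^{\Delta/a}$. Hence $\Delta\le\lambda\Delta+C$, and so $\Delta\le C$.

We may therefore replace each $z_{p,i}$ on the right of (6) by $z_p:=z_{p,1}$, keeping $\theta\in[1/C,C]$. Define
$$F_q(p)=G(m_q-m_p)^2-z_p,\qquad F_q^*=\min_pF_q(p),\qquad S_q=\sum_pe^{-(F_q(p)-F_q^*)/a}.$$
To bound the sum in (6) from above, drop the nonnegative term $G\sum_{i<l}(m_{p_i}-m_{p_l})^2$. To bound it from below, keep only a summand in which all $p_i$ equal the same minimizer of $F_q$. This yields
$$-\beta a\log\sum_pe^{-F_q(p)/a}-C\ \le\ z_q+(1-\lambda)h_q\ \le\ \beta F_q^*+C.\tag{7}$$
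The same two bounds, with $j=1$ and $p_2=p$ fixed in the numerator, give
$$P(p|q)\le CS_q^{J-2}e^{-(F_q(p)-F_q^*)/a}.\tag{8}$$

*Step 2: an upper bound, and site 0.* Since $F_q^*\le F_q(q)=-z_q$, (7) implies $z_q\le-\kappa h_q+C$. For $q\ge1$ define the continuous function $s_q=z_q+3Grq$. As $1+\beta_0<J$, for large $G$ we obtain
$$s_q\le r\,\frac{2\beta_0G+b_q}{1+\beta_0}+C\le\Big(2-\frac1J\Big)G.\tag{9}$$
In particular, $z_p\le0$ and $F_0(p)\ge Gp$ for $p\ge1$.

If $z_0$ were negative, then $\sum_pe^{-F_0(p)/a}\le2$, and (7) would give $z_0\ge-(1-\lambda)h_0-C>0$. So $z_0\ge0$, which implies $F_0^*=-z_0$ and $S_0\le2$. Now (7) and (8) give
$$z_0=-\kappa h_0+O(1)=rG(G^2-1)+O(1),\qquad P(p|0)\le Ce^{-Gp/a}.$$

*Step 3: the other sites.* For $q\ge1$ put $f_q(p)=F_q(p)-3Grq+2G$ and $D=q-p$. We claim that
$$f_q(p)=-s_p+O(1)\ \text{ for parents }p,\qquad f_q(p)\ge\frac{G(1+|D|)}{5J}\ \text{ otherwise}.\tag{10}$$

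For $p\ge1$,
$$f_q(p)=G(D-1)(D-2)-s_p-3G(r-1)D,$$
and the last term has modulus at most $|D|$. This proves the claim for $D\in\{1,2\}$. For every other integer $D$ we have $(D-1)(D-2)\ge\max\{2,(1+|D|)/2\}$. By (9), and for $G\ge20J$,
$$f_q(p)\ge\frac{G(D-1)(D-2)}{2J}-|D|\ge\frac{G(1+|D|)}{5J}.$$

For $p=0$, Step 2 gives
$$f_1(0)=G^3-rG(G^2-1)-3Gr+2G+O(1)=-s_0+O(1).$$
For $q\ge2$ and large $G$,
$$f_q(0)=f_1(0)+G(q-1)(2G+q-1-3r)\ge G(1+q).$$
This proves (10).

Next, the definition of $h_q$ gives
$$z_q+(1-\lambda)h_q-\beta(3Grq-2G)=s_q-r\frac{1+\beta}{1+\beta_0}(2\beta_0G+b_q)+2\beta G=s_q-b_q+O(1).$$
With $f_q^*=\min_pf_q(p)$, inequality (7) therefore becomes
$$-\beta a\log\sum_pe^{-f_q(p)/a}-C\le s_q-b_q\le\beta f_q^*+C.\tag{11}$$
By (9) and (10), the sum is at most $3e^{2G/a}$. Hence $s_q\ge-2JG$ for all $q$, and then $|f_q^*|\le3JG$ by (10).

It follows that $f_q(p)-f_q^*\ge G|D|/(10J)$ whenever $|D|\ge30J^2$. Thus $S_q\le C$, and (8) proves (i).

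Since $S_q\le C$, the two sides of (11) differ by $O(1)$. As $|\beta-\beta_0|\,|f_q^*|\le C$, we get $s_q=b_q+\beta_0f_q^*+O(1)$. If $\bar s_q\ge-G/(10J)$, then (10) gives $f_q^*=-\bar s_q+O(1)$. Part (ii) now follows from (8) and (10). ∎

We now choose the coefficients. Let $\beta_-=\min\{1,\beta_0\}$ and $\beta_+=\max\{1,\beta_0\}$. Fix an even integer $T\ge4$, with $\beta_0^T\ge4$ if $\beta_0>1$. Put
$$\vartheta=\min\{1,\beta_-\beta_0^T/4\},\qquad K=4\beta_+^{T+2}.$$
Note that $\vartheta=1$ if $a_-<J-2$. For $k\ge1$ and a large number $A$, set
$$A_i=A\vartheta^{\,i-k-1},\quad o_i=1+2T(i-1)\quad(1\le i\le k+1),\qquad n=o_{k+1},\qquad G=10JK\beta_+A_1/\beta_-.$$
For $1\le i\le k$ and $o=o_i$, let
$$b_{o+2}=KA_i,\qquad b_{o+4}=\beta_0KA_i,\qquad b_{o+2T}=-\tfrac12\beta_-\beta_0^TA_i,$$
$$b_{o+2l+1}=-KA_i\qquad(1\le l\le T-1).$$
All other $b_q$ are zero. Then $|b_q|\le G/(10J)$, as required.

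For $\sigma\in\{+,-\}^k$ define a map $p_\sigma$ on the sites. It sends $0$ and $1$ to $0$. It sends $o_i+2$ to $o_i$ if $\sigma_i=+$, and to $o_i+1$ if $\sigma_i=-$. It sends every other site to its odd-numbered parent.

**Lemma 2.** *For every $\eta>0$ there is $A=A(J,I,\eta)$ such that, for every $k$, every chain with these coefficients and every $\sigma$, some $a_\sigma\in I_0$ satisfies*
$$\big|P(p|q)-\mathbf 1\{p=p_\sigma(q)\}\big|\le\eta\,2^{-|p-q|}\qquad\text{for all }p,q.\tag{12}$$

*Proof.* Put $x_i=s_{o_i}$ and $W(x)=\max\{x,-\beta_0x\}$. Then $\beta_-|x|\le W(x)\le\beta_+|x|$.

*Step 1: one fold.* Let $i\le k$ and $o=o_i$, and suppose $|x_l|\le A_l$ for all $l\le i$. We claim that
$$\begin{aligned}
s_{o+1}&=-\beta_0x_i+O(1),\\
s_{o+2}&=KA_i-\beta_0W(x_i)+O(1),\\
s_{o+2l}&=(-\beta_0)^lW(x_i)+O(1)&&(2\le l\le T-1),\\
s_{o+2l+1}&\le-\tfrac34KA_i+O(1)&&(1\le l\le T-1),\\
x_{i+1}&=\beta_0^T\big(W(x_i)-\tfrac12\beta_-A_i\big)+O(1).
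\end{aligned}\tag{13}$$
We use induction on $i$ and apply (5) to the sites in increasing order. Note that $\beta_0^lW(x_i)\le KA_i/4$ for $0\le l\le T$.

At site $o+1$ the maximizing parent is $o$. For $i=1$ it is the only parent. For $i>1$, the previous stage gives $s_{o-1}\le-\frac34KA_{i-1}+O(1)$, whereas $s_o\ge-A_{i-1}$. This proves the first line. At site $o+2$ we then have $\bar s_{o+2}=W(x_i)+O(1)$, which proves the second.

Now $s_{o+2}\ge\frac34KA_i-O(1)$ and $s_{o+1}\le\frac14KA_i+O(1)$. So $o+2$ is the maximizing parent of $o+3$, and $s_{o+3}\le-KA_i+O(1)$. It follows that $o+2$ is also the maximizing parent of $o+4$, which gives $s_{o+4}=\beta_0^2W(x_i)+O(1)$.

For $2\le l\le T-1$, suppose the claims hold up to site $o+2l$. Then $s_{o+2l}\ge-\frac14KA_i-O(1)$, so $o+2l$ is the maximizing parent of $o+2l+1$. Hence
$$s_{o+2l+1}=-KA_i+(-\beta_0)^{l+1}W(x_i)+O(1)\le-\tfrac34KA_i+O(1).$$
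So $o+2l$ is also the maximizing parent of $o+2l+2$, and
$$s_{o+2l+2}=b_{o+2l+2}+(-\beta_0)^{l+1}W(x_i)+O(1).$$
Since $T$ is even, this proves (13).

At each step $\bar s_q\ge-KA_1/4-O(1)\ge-G/(10J)$, so (5) was applicable. The errors do not accumulate over $i$, because (13) is expressed in terms of the exact value $x_i$. For large $A$, at every site of this stage except $o+2$, the odd-numbered parent exceeds any other parent by at least $A$.

*Step 2: nested intervals.* We use the covering argument of one-dimensional dynamics (Li and Yorke, 1975). If the image of a compact interval under a continuous function contains a compact interval $L$, then some compact subinterval has image exactly $L$.

By (5), $x_1=-\beta_0s_0+O(1)$ on $I_0$. As $\beta_0G/(10J)\ge4A_1$, there is an interval $I_1\subset I_0$ with $x_1(I_1)=[-A_1,A_1]$.

Suppose $I_1\supset\dots\supset I_i$ satisfy $x_l(I_l)=[-A_l,A_l]$. Pass to a subinterval of $I_i$ on which the image of $x_i$ is $[0,A_i]$ if $\sigma_i=+$, and $[-A_i,0]$ if $\sigma_i=-$. Recall that $A_{i+1}\le\beta_-\beta_0^TA_i/4$. By (13),
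$$x_{i+1}\le-2A_{i+1}+O(1)\ \text{ where }x_i=0,\qquad x_{i+1}\ge2A_{i+1}-O(1)\ \text{ where }|x_i|=A_i.$$
For large $A$, a further subinterval $I_{i+1}$ therefore has $x_{i+1}(I_{i+1})=[-A_{i+1},A_{i+1}]$.

Choose $a_\sigma\in I_{k+1}$. At this point $|x_{i+1}|\le A_{i+1}$ for each $i\le k$, so (13) forces $W(x_i)\ge\beta_-A_i/4-O(1)$. Hence
$$s_{o_i}-s_{o_i+1}=(1+\beta_0)x_i+O(1)$$
has sign $\sigma_i$ and modulus at least $\beta_-A/5$.

At every site $q\ge1$, the parent $p_\sigma(q)$ thus exceeds any other parent by at least $\beta_-A/5$. Since $G\ge A$, Lemma 1 gives $P(p|q)\le(\eta/12)2^{-|p-q|}$ for all $q$ and all $p\ne p_\sigma(q)$, once $A$ is large. Summing over $p$ gives $1-P(p_\sigma(q)|q)\le\eta/4$. As $|p_\sigma(q)-q|\le2$, this proves (12). ∎

*Proof of Theorem 1.* It remains to realize a chain in the plane. Let $H=\max_q|h_q|$, so that $1\le H\le C(G^3+Gn)$. Put $\omega_j=j$ for $j<J$ and $\omega_J=-J(J-1)/2$, so that $\sum_j\omega_j=0$. Place the units of arm $j$ and site $q$ at
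$$\big(\sqrt G\,m_q,\ y_{q,j}\big),\qquad y_{q,j}=\operatorname{sign}(\omega_j)\sqrt{\omega_j^2H^2+h_q/J}.\tag{14}$$
The second coordinates contribute to the cost of a tuple the amount
$$J\sum_jy_{q_j,j}^2-\Big(\sum_jy_{q_j,j}\Big)^2=JH^2\sum_j\omega_j^2+\sum_jh_{q_j}-\Big(\sum_jy_{q_j,j}\Big)^2.$$
Since $|y_{q,j}-\omega_jH|\le1/J$, the last square is at most one. So (4) holds with $\rho=1$.

The points lie in a square of side $\ell\le C(G^3+Gn)$. Map this square onto $[0,1]^2$ and take $\rho=\ell^{-2}$, which preserves $c_t/\rho$. Once $A$ is fixed by Lemma 2, we have $G\le C\vartheta^{-k}$, where $C$ now also depends on $\eta$. Hence
$$H+\ell\le C^k\ \text{ always},\qquad H+\ell\le Ck\ \text{ if }a_-<J-2.\tag{15}$$

Use one unit per arm and site, so that $N=n+1=2Tk+2$. Let $v_i$ be the treated unit at site $o_i+2$, and let $v_i^+$ and $v_i^-$ be the controls at sites $o_i$ and $o_i+1$. The theorem follows from (12) and (15). ∎

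### A.2 Proof of Corollaries 1 and 2

Fix $\eta=1/(576T)$ in Lemma 2, so that all constants again depend only on $J$ and $I$. Write $\Xi(a)=\sum_vw_v(a\rho)\xi_v$.

**Lemma 3.** *Let Assumption 1 hold. For every chain as in Lemma 2, $\|w\|_2^2\le C/N$ on $\rho I_0$. With probability at least $1-C/k$, the function $\Xi$ takes on $I_0$ every value of modulus at most $1/(96T\sqrt\nu)$.*

*Proof.* By Lemma 1(i), the weight of a control at site $p$ has modulus
$$\frac1{N_{p,2}}\sum_q\frac{N_{q,1}}NP(p|q)\le\frac CN.$$
This proves the first claim.

Let $\zeta_p$ be $\sqrt\nu$ times the average error of the controls at site $p$. These variables are independent and centered normal, with variances in $[1/2,2]$. Let $\Xi_\sigma$ be obtained from $\Xi$ by replacing $P(p|q)$ with $\mathbf 1\{p=p_\sigma(q)\}$. The average $\bar\Xi=(\Xi_\sigma+\Xi_{-\sigma})/2$ does not depend on $\sigma$, and its variance is at most $C/N$.

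Choose $\sigma_i$ to select whichever of the sites $o_i$ and $o_i+1$ has the smaller $\zeta$. We have $(n+1)N_{q,1}/N\in[1/2,2]$. By (12), both $\Xi(a_\sigma)-\bar\Xi$ and $\bar\Xi-\Xi(a_{-\sigma})$ are therefore at least
$$\frac1{(n+1)\sqrt\nu}\Big(\frac14\sum_{i=1}^k|\zeta_{o_i}-\zeta_{o_i+1}|-6\eta\sum_{p=0}^n|\zeta_p|\Big).\tag{16}$$

Each term of the first sum has mean at least $3/4$, and each term of the second has mean at most $3/2$. Also $n+1\le3Tk$. By Chebyshev's inequality, with probability at least $1-C/k$,
$$\sum_i|\zeta_{o_i}-\zeta_{o_i+1}|\ge\frac k2,\qquad\sum_p|\zeta_p|\le6Tk,\qquad|\bar\Xi|\le\frac1{96T\sqrt\nu}.$$
On this event (16) is at least $1/(48T\sqrt\nu)$. The second claim follows from the intermediate value theorem. ∎

*Proof of Corollary 1.* Apply Lemma 3 to the planar chain with $\nu=1$. ∎

*Proof of Corollary 2.* Take the largest $k$ with $n+1\le N/(20\log N)$, so that $\nu\asymp\log N$. Draw the site $Q$ of each unit uniformly from $\{0,\dots,n\}$. By Chernoff's bound, all counts lie in $[\nu/2,2\nu]$ with probability at least $1-2JNe^{-\nu/8}$, which tends to one.

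For A, place the units according to (14), rescaled to the unit square. For B, take $\rho=1$ and give every unit, regardless of its arm, the covariate
$$\Big(\sqrt G\,m_Q,\ \sqrt{(H+h_Q)/(J-1)}\;E\Big),$$
where $E$ is an independent, uniformly chosen standard basis vector of $\mathbb R^{N^3}$. With probability at least $1-J^2/N$, all these basis vectors are distinct. Then (4) holds with $c_0=JH$ and $e=0$.

In either case the sample is a chain with probability tending to one, and Lemma 3 applies conditionally on it.

Finally, let $\bar\mu$ be the average of the $J$ distributions and the uniform distribution on a cube containing their supports. In case A use the unit square. Replace each $\mu_j$ by $(1-N^{-2})\mu_j+N^{-2}\bar\mu$. This gives the stated supports and likelihood ratios, and it changes the law of the sample by at most $J/N$ in total variation. ∎

### A.3 Proof of Theorem 2

We first record a crude form of the tube inequality of Hotelling (1939) and Naiman (1986). A dot denotes differentiation along the path.

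**Lemma 4.** *Let $w$ be a nonvanishing $C^1$ curve in Euclidean space with $\Lambda=\int\|\dot w\|_2/\|w\|_2<\infty$. Let $Z=\langle w,\xi\rangle/\|w\|_2$ for a standard normal vector $\xi$. The $(1-\alpha)$-quantile of $\sup|Z|$ is at most $C_\alpha\sqrt{\log(2+\Lambda)}$.*

*Proof.* The unit vector $w/\|w\|_2$ is orthogonal to its derivative, whose norm is at most $\|\dot w\|_2/\|w\|_2$. So $Z$ and $\dot Z$ are independent at each point, and $\mathbb E|\dot Z|\le\|\dot w\|_2/\|w\|_2$. If $Z_0$ is the value at one fixed point, then
$$\sup e^{Z^2/4}\le e^{Z_0^2/4}+\tfrac12\int|\dot Z|\,|Z|\,e^{Z^2/4}.$$
The right side has mean at most $C(1+\Lambda)$. Apply Markov's inequality. ∎

*Lower bounds.* Every unit of a chain belongs to a tuple whose members share its site. By (4), the spread is therefore at most $2JH+2$. By (15), this is at most $C^k$, and at most $Ck$ if $a_-<J-2$.

Take the largest $k$ for which the relevant bound is at most $R$ and $2Tk+2\le N$. Distribute the $N$ units of each arm as evenly as possible over the points (14). This gives a chain. By Lemma 3, with probability at least $1-C/k$,
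$$\sup|Z|\ge\sqrt{N/\nu}\,/C\ge\sqrt k/C.$$
This proves the lower bounds when $k$ exceeds a constant. If $k$ is smaller, or if no such $k$ exists, the claimed order is bounded. It then suffices that $Z$ is standard normal at a single point.

*Upper bounds.* Cauchy–Schwarz gives $\sup Z^2\le\sum_{v\in V_1\cup V_2}\xi_v^2$, so $\mathrm{cv}(N,R)\le C\sqrt N$. It remains to bound $\Lambda$.

Normalize $\min_t\bar c_t=0$. Since $u_v\le g_t$ for $v\in t$, (2) gives $(a+J)g_t\ge\bar c_t\ge0$. Hence $M_v\le N^{J-1}$. Keeping only the cheapest tuple in (3) bounds $u_v$ from above, and we obtain
$$-(J-1)\log N\le u_v\le\min_{t\ni v}\bar c_t+(J-1)^2\log N.\tag{17}$$
Thus $|u_v|\le CR$.

Let $\mathbb E_v$ denote expectation over $t\sim\gamma(\cdot|v)$, and put $\bar g_v=\mathbb E_vg_t$. The difference $\bar g_v-u_v$ is the entropy of $\gamma(\cdot|v)$, so it lies in $[0,(J-1)\log N]$. Thus $|\bar g_v|\le CR$.

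Differentiate (2) in $a$ and use $\dot u_v=\mathbb E_v\dot g_t$. This gives
$$a\dot u_v+\mathbb E_v\sum_{v'\in t}\dot u_{v'}=-\bar g_v.\tag{18}$$
Let $U=\max_v|\dot u_v|$. Evaluating (18) at a maximizing unit shows that
$$(a-J+2)\,U\le CR.\tag{19}$$

For a second bound, multiply (18) by $M_v\dot u_v$ and sum over $v$. The second term on the left becomes $\sum_t\gamma_t(\sum_{v\in t}\dot u_v)^2\ge0$. By Cauchy–Schwarz,
$$\sum_vM_v\dot u_v^2\le a^{-2}\sum_vM_v\bar g_v^2.\tag{20}$$
With (17) and $N\le e^R$, this gives $U\le e^{CR}$ on $I$. If $a_-\ge J-2$, combining this with (19) gives
$$\int_IU\,da\le\int_0^{a_+}\min\{CR/x,\ e^{CR}\}\,dx\le C'R^2.$$

We now pass from the potentials to the weights. By (2), the derivative of $\log\gamma(t|v)=u_v-g_t$ is
$$\dot u_v+\frac1a\Big(g_t+\sum_{v'\in t}\dot u_{v'}\Big).$$
Here $|g_t|\le CR+\log(1/\gamma(t|v))$. For $x\in(0,1]$ we have $x\log(1/x)\le x\log N^{J+1}+N^{-J-1}$. Consequently
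$$|\dot\gamma(t|v)|\le C(R+U)\gamma(t|v)+CN^{-J-1}.$$

Summing over the tuples that contain a control $v'$ gives $|\dot w_{v'}|\le C(R+U)|w_{v'}|+CN^{-3}$. The treated weights equal $1/N$, so they are constant and $\|w\|_2\ge N^{-1/2}$. Hence $\|\dot w\|_2/\|w\|_2\le C(R+U)$.

It follows that $\Lambda\le e^{CR}$ always, and $\Lambda\le CR^2$ if $a_-\ge J-2$. Lemma 4 completes the proof. ∎

### A.4 Proof of Proposition 1

*Part A.* Parametrize the path by $x=1/\rho$ and take $\bar c_t=xc_t$. Since $\beta<1$, the equations
$$u_v^\infty=\lambda\min_{t\ni v}\Big[c_t-\sum_{v'\in t\setminus v}u_{v'}^\infty\Big]$$
have a solution, by the contraction principle. Define the slacks
$$\ell_{v,t}=c_t-\sum_{v'\in t\setminus v}u_{v'}^\infty-u_v^\infty/\lambda.$$
They are nonnegative, and $\min_{t\ni v}\ell_{v,t}=0$ for each $v$. By (3), $\psi=u-xu^\infty$ satisfies
$$\psi_v=-\lambda a\log\sum_{t\ni v}\exp\Big(-\frac1a\Big[x\ell_{v,t}-\sum_{v'\in t\setminus v}\psi_{v'}\Big]\Big).\tag{21}$$
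Hence $\|\psi\|_\infty\le\beta\|\psi\|_\infty+C\log N$, so $\|\psi\|_\infty\le C\log N$. Moreover,
$$\log\gamma(t|v)=\frac{\psi_v}{\lambda a}-\frac1a\Big[x\ell_{v,t}-\sum_{v'\in t\setminus v}\psi_{v'}\Big],\tag{22}$$
which gives $\gamma(t|v)\le\min\{1,N^Ce^{-x\ell_{v,t}/a}\}$.

Put $L(x)=\sum_v\mathbb E_v\ell_{v,t}$. There are $JN^J$ pairs $(v,t)$ with $v\in t$, and each contributes at most $C\log N$ to $\int_0^\infty L(x)\,dx$.

Differentiating (21) gives $\|\dot\psi\|_\infty\le L+\beta\|\dot\psi\|_\infty$. By (22), $\sum_{t\ni v}|\dot\gamma(t|v)|\le CL$ for every $v$. Therefore $\|\dot w\|_2\le\|\dot w\|_1\le CL$, and $\Lambda\le CN^{J+1/2}\log N$. Lemma 4 proves Part A.

*Part B.* Up to fixed signs and a positive factor, the weight vector is $M=(M_v)_{v\in V_1\cup V_2}$. Use the normalization of (17).

The treated unit of a cheapest tuple has $u_v\le(J-1)^2\log N$, so $\|M\|_2\ge N^{-C}$. For every $v$ we have $u_v\ge-(J-1)\log N$ and $|\bar g_v-u_v|\le(J-1)\log N$. It follows that $M_v\bar g_v^2=e^{-u_v}\bar g_v^2\le N^C$, regardless of the spread. By (20),
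$$\|\dot M\|_2^2\le\max_vM_v\sum_vM_v\dot u_v^2\le N^{C'}.$$
So $\Lambda$ is bounded by a power of $N$, and Lemma 4 proves Part B. ∎
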